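# Quasi-Newton methods for Order-Value Optimization: superlinear convergence with ties and nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Order-Value Optimization (OVO) problem asks for the minimum of the $p$-th smallest of $m$ smooth functions. Andreani, Martínez, Salvatierra and Yano proved superlinear convergence of a quasi-Newton method when a single function is active at an isolated solution, and asked whether this assumption is essential.

We give a different method, for compact convex feasible sets, that needs no isolation, strict complementarity or linear independence, and no hypothesis on the matrices it generates. It uses gradients, singular value decompositions and strongly convex subproblems. Suppose that, near a limit point, the Hessians are Lipschitz, the constraints satisfy an error bound, and the objective grows quadratically with the distance to the solution set. Then a randomized version converges Q-superlinearly with probability one. The deterministic version converges Q-superlinearly if the solution is isolated, or if growth is replaced by a Łojasiewicz inequality with exponent $1/2$.

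For analytic problems satisfying the error bound, a variant with higher derivatives converges Q-superlinearly to a stationary point from every initial point, provided its order exceeds a problem-dependent number. All rates are asymptotic.

**Key words:** Order-value optimization, Value-at-Risk, quasi-Newton methods, deflation, quadratic growth.

## 1 Order-Value Optimization problem

Let $f_1,\dots,f_m$ be real functions, let $p\in\{1,\dots,m\}$, and let $f(x)$ be the $p$-th smallest of the numbers $f_1(x),\dots,f_m(x)$. The OVO problem is

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega. \tag{1}$$

If the $f_j$ are losses under different scenarios, $f$ is the discrete Value-at-Risk. If they are fitting errors, (1) defines an estimator that ignores $m-p$ outliers. The case $p=m$ is the minimax problem.

A Cauchy-type method for (1) was given in [2], and a first-order method with complexity bounds in [1]. The quasi-Newton method of [3] has limit points that are $\varepsilon$-stationary for one fixed $\varepsilon>0$. Its superlinear convergence theorem [3, Theorem 4.2] assumes an isolated solution with only one $\varepsilon$-active function. It also assumes linear constraints with independent active gradients, strict complementarity, second-order sufficiency, uniformly positive definite matrices and a Dennis–Moré condition. The role of isolation is left there as an open problem.

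More is known for nonlinear programming and minimax problems.

- Izmailov and Solodov [11] and Wright [19] treat dependent gradients under second-order sufficient conditions on individual multipliers.
- Anitescu [5] needs only the Mangasarian–Fromovitz condition and quadratic growth at an isolated solution, but uses exact Hessians and possibly nonconvex subproblems.
- Gebken and Ulbrich [9] obtain R-superlinear convergence to an isolated minimizer with polynomial growth. Their oracle is weaker than ours, and their subproblems are nonconvex.
- Regularized Taylor models of degree $r$, in general nonconvex, reach nonisolated solutions with order $r/(\theta(r+1))$ under a Łojasiewicz inequality with exponent $\theta<r/(r+1)$ [13, 16].

For $C^2$ objectives, quadratic growth is equivalent to that inequality with $\theta=1/2$ [17]. For order-value functions it is not (Section 5).

We introduce a method with an order parameter $r\ge2$; for $r=2$ it needs only gradients. Assuming locally Lipschitz $r$-th derivatives and an error bound for the constraints, we prove the following.

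1. Quadratic growth at a limit point, isolated or not, gives Q-superlinear convergence of the randomized version with probability one.
2. The deterministic version converges Q-superlinearly under isolated quadratic growth, or under a Łojasiewicz inequality with $\theta\le1-1/r$. With exact $r$-th derivatives, convergence is Q-quadratic and $\theta<r/(r+1)$ suffices.
3. For analytic data, the conclusion of item 2 holds from every initial point once $r$ is large enough.

To our knowledge, items 1 and 2 have not been obtained with convex subproblems even for minimax problems.

Section 2 states the algorithm. Sections 3 and 4 treat global and local convergence. Section 5 contains the application to analytic problems and some examples, and Section 6 the conclusions.

**Notation.** Norms are Euclidean, $g_j=\nabla f_j$, and $P_\Omega$ is the projection onto $\Omega$. The letters $c,C$ denote positive constants that may change from line to line. For a matrix $A$, $A_\tau^\dagger$ is the pseudoinverse of the matrix obtained by setting to zero the singular values of $A$ that do not exceed $\tau$.

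## 2 Main algorithm

Fix an integer $r\ge2$. The feasible set
$$\Omega=\{x\mid f_j(x)\le0,\ m<j\le m+q\}$$
is nonempty, convex and compact, and $f_1,\dots,f_{m+q}$ are of class $C^{r-1}$ on $\mathbb R^n$. For $S\subset\{1,\dots,m\}$ with $|S|=p$, put $M_S=\max_{j\in S}f_j$. Then $f=\min_S M_S$. Define
$$\mathcal S(x)=\{S\mid M_S(x)=f(x)\},\qquad I_\varepsilon(x)=\{j\le m\mid |f_j(x)-f(x)|\le\varepsilon\}.$$

**Definition** [3]. A point $x\in\Omega$ is *$\varepsilon$-stationary* if there is no $d$ with $x+d\in\Omega$ and $g_j(x)^Td<0$ for all $j\in I_\varepsilon(x)$.

The algorithm combines two kinds of steps.

**Cauchy step.** Given $y\in\Omega$ and $S$, for $\sigma=1,2,4,\dots$ let $u$ minimize over $\Omega$ the model
$$\max_{j\in S}\{f_j(y)+g_j(y)^T(u-y)\}+\sigma\|u-y\|^2 .$$
Stop when $M_S(u)$ does not exceed the minimum value of the model, and set $\mathcal C(y,S)=u$.

**Deflated step.** The data are $x\in\Omega$, a threshold $\tau>0$, and approximations $B_j$ of $D^rf_j(x)$. Put
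$$K=I_\tau(x)\cup\{j>m\mid f_j(x)\ge-\tau\},\qquad \Phi=(f_j)_{j\in K}.$$
Let $a\in\mathbb R^K$ have entries $a_j=1$ for $j\le m$ and $a_j=0$ otherwise. Define the following functions of $y\in\mathbb R^n$, where $Q_i=I-J_i(J_i)_\tau^\dagger$:

$$J_0=\Phi',\qquad t=\frac{a^TQ_0\Phi}{a^TQ_0a},\qquad G_0=\Phi-ta,$$
$$G_{i+1}=(G_i,\;Q_iJ_i),\qquad J_{i+1}=G_{i+1}'\qquad(0\le i\le r-2),$$
$$N_i(y)=y-(J_i(y))_\tau^\dagger\, G_i(y).$$

Here the entries of the matrix $Q_iJ_i$ are appended to the vector $G_i$. The chain rule expresses $J_{r-1}(x)$ as an affine function of the derivatives $D^rf_j(x)$, with coefficients that depend on lower derivatives. Let $\tilde J$ be the result of substituting $B_j$ for $D^rf_j(x)$. The step produces

$$\tilde x=x-\tilde J_\tau^\dagger\, G_{r-1}(x),\qquad z=P_\Omega\big(N_0\circ\dots\circ N_{r-2}(\tilde x)\big). \tag{2}$$

If one of these quantities is undefined, we set $z=x$.

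**Updates.** We allow two choices of the arrays $B_{k,j}$.

- **(U1)** Start from $B_{0,j}=0$. At iteration $k$, let $d$ be the $i$-th canonical vector, where $i\equiv k \pmod n$. Replace only the $i$-th slice of $B_{k-1,j}$ (a column, if $r=2$) by
$$[D^{r-1}f_j(x_k+h_kd)-D^{r-1}f_j(x_k)]/h_k .$$
Here $h_k=\|x_k-x_{k-1}\|$ if this number is positive, and $h_k=2^{-k}$ otherwise.
- **(U2)** $B_{k,j}=D^rf_j(x_k)$, for data of class $C^r$.

**Algorithm 2.1**

Choose $x_0=x_1\in\Omega$ and positive numbers $\bar\tau,\Delta_1,\varepsilon$. Iteration $k\ge1$ is as follows.

**Step 1.** (Deflated step) Update the $B_{k,j}$. Compute $z_k$ by (2) at $x_k$ with $\tau_k=\bar\tau/\log(k+1)$, and set $\ell_k=\|z_k-x_k\|$.

**Step 2.** (Acceptance) Call $k$ *tested* if $\ell_k\le\Delta_k$. Call it *accepted* if, in addition, $f(z_k)\le f(x_k)-\ell_k^{r+1}$. Set $y_k=z_k$ if $k$ is accepted, and $y_k=x_k$ otherwise.

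**Step 3.** (Cauchy step) Choose $S_k\in\mathcal S(y_k)$ by a fixed rule and set $u_k=\mathcal C(y_k,S_k)$. In the *deterministic version*, set $x_{k+1}=u_k$ and go to Step 5.

**Step 4.** (*Randomized version*) Let $t_k=\log\|u_k-y_k\|$, with $t_k=0$ if $u_k=y_k$. Make the following draws, with fresh randomness each time:

- $\rho_k>0$ such that $\log\rho_k$ has density $\psi_k(t)=\frac12[\varphi(t)+\varphi(t-t_k)]$, where $\varphi(t)=1/(\pi(1+t^2))$;
- a uniform point of the ball with center $y_k$ and radius $\rho_k$, whose projection onto $\Omega$ is called $\zeta_k$;
- a uniform $p$-element subset $\hat S_k$ of $\{j\le m\mid f_j(\zeta_k)\le f(\zeta_k)+\varepsilon\}$;
- a uniform $\xi_k\in(0,1]$.

Let $\hat u_k=\mathcal C(\zeta_k,\hat S_k)$. If $\|\hat u_k-y_k\|\le\rho_k$ and $f(\hat u_k)\le f(u_k)-\xi_k\rho_k^2$, set $x_{k+1}=\hat u_k$. Otherwise set $x_{k+1}=u_k$.

**Step 5.** (Radius) Put $s_k=\|x_{k+1}-y_k\|$. Set $\Delta_{k+1}=s_k+\ell_k/4$ if $k$ is tested, and $\Delta_{k+1}=s_k+\Delta_k$ otherwise.

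**Remarks**

- With $r=2$ and (U1), an iteration evaluates gradients at no more than five points. For fixed $r$, the linear algebra in (2) is polynomial in $n$ and $m+q$. If $\Omega$ is a polytope, all subproblems are convex quadratic programs.
- Several ingredients are borrowed. The Cauchy step is the prox-linear step [8], and cyclic secant updates go back to Polak [15]. Random selection among nearly active pieces appears in [14]. Singular value decompositions are used to detect degeneracy in [11], deflation of singular equations is studied in [12], and rank-truncated Newton steps in [20]. What is new is the accuracy estimate of Lemma 4.1, which needs no second-order condition, and its combination with Steps 4 and 5.

## 3 Global convergence

**Assumption A0.** *The conditions at the beginning of Section 2 hold, and $g_1,\dots,g_m$ are Lipschitz on $\Omega$ with constant $L\ge1$.*

This assumption is in force from now on.

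**Lemma 3.1.** *The Cauchy step solves at most $1+\log_2L$ subproblems, and $u=\mathcal C(y,S)$ satisfies*
$$M_S(u)+\|x-u\|^2\le M_S(x)+2L\|x-y\|^2\qquad\forall x\in\Omega. \tag{3}$$

*Proof.* The linearized maximum differs from $M_S(x)$ by at most $\frac L2\|x-y\|^2$. Hence every $\sigma\ge L/2$ passes the test, and the final $\sigma$ lies in $[1,L]$. By strong convexity, the value of the model at $x$ is at least $M_S(u)+\sigma\|x-u\|^2$. That value is also at most $M_S(x)+(\frac L2+\sigma)\|x-y\|^2$. □

Taking $x=y=y_k$ in (3), we get
$$\|u_k-y_k\|^2\le f(y_k)-f(u_k). \tag{4}$$
Thus $f(x_k)\ge f(y_k)\ge f(u_k)\ge f(x_{k+1})$, and these values have a common limit $f_\infty$. Step 2 gives $\|y_k-x_k\|\to0$. We write $v_k=f(y_k)-f_\infty$.

**Theorem 3.1.** *Let $x_*$ be a limit point of either version of Algorithm 2.1. Then, for some $S\in\mathcal S(x_*)$,*
$$M_S(x_*)\le M_S(x)+2L\|x-x_*\|^2\qquad\forall x\in\Omega. \tag{5}$$
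*In particular, $x_*$ is $\varepsilon$-stationary for every $\varepsilon\ge0$.*

*Proof.* Take a subsequence on which $y_k\to x_*$ and $S_k=S$ is constant. Then $M_S(x_*)=f(x_*)=f_\infty$. By (3), $f_\infty\le M_S(x)+2L\|x-y_k\|^2$, and (5) follows in the limit.

Suppose that $x_*+d\in\Omega$ and $g_j(x_*)^Td<0$ for all $j\in I_0(x_*)$. Then $M_S(x_*+td)\le M_S(x_*)-ct$ for small $t>0$, contradicting (5). Finally, $I_0(x_*)\subset I_\varepsilon(x_*)$. □

We turn to the randomized version. Let $X$ be the set of global minimizers, $f_{\min}$ the minimum value, and $\bar v_k=f(y_k)-f_{\min}$. Let $\mathbb P_k,\mathbb E_k$ denote conditioning on the draws made before iteration $k$. For $\nu\ge1$, call $k$ *$\nu$-good* if $\operatorname{dist}(y_k,X)^2\le\nu\bar v_k$.

The next lemma bounds the expected distance traveled by the expected progress. The component of $\psi_k$ centered at $t_k$ is included for this purpose.

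**Lemma 3.2.** *For every $\nu\ge1$ there are constants $c,C$ such that, whenever $k$ is $\nu$-good and $\bar v_k>0$,*
$$\mathbb P_k(\bar v_{k+1}\le \bar v_k/2)\ge\frac{c}{1+\log^2\bar v_k},\qquad \mathbb E_k\, s_k\le C\,\mathbb E_k\big(\sqrt{\bar v_k}-\sqrt{\bar v_{k+1}}\big). \tag{6}$$

*Proof.* Write $v=\bar v_k$, $\bar t=\log\sqrt v$ and $R=\sqrt\nu+1$. Let $\bar x\in X$ be nearest to $y_k$ and fix $\bar S\in\mathcal S(\bar x)$. Since $1+t'^2\le2(1+t^2)(1+(t-t')^2)$, we have
$$\psi_k(t)\le2(1+(t-t')^2)\,\psi_k(t')\qquad\forall t,t'. \tag{7}$$

The number $v$ is bounded and the $f_j$ are Lipschitz on $\Omega$. So we can fix $\kappa\in(0,1]$, depending only on the problem and $\varepsilon$, such that $2L\kappa^2\le1/4$ and $\bar S$ is eligible in Step 4 whenever $\|\zeta_k-\bar x\|\le\kappa\sqrt v$. Consider the event
$$R\sqrt v\le\rho_k\le2R\sqrt v,\qquad \|\zeta_k-\bar x\|\le\kappa\sqrt v,\qquad \hat S_k=\bar S,\qquad \xi_k\le\frac1{16R^2}.$$
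By (7), the first condition has probability at least $c\,\psi_k(\bar t)$. The other three have successive conditional probabilities at least $(\kappa/2R)^n$, $2^{-m}$ and $1/(16R^2)$.

On this event, (3) with $x=\bar x$ gives
$$f(\hat u_k)-f_{\min}+\|\hat u_k-\bar x\|^2\le v/4 .$$
Hence $\|\hat u_k-y_k\|\le R\sqrt v\le\rho_k$. Also $\xi_k\rho_k^2\le v/4$. Therefore either $f(u_k)-f_{\min}\le v/2$, or Step 4 selects $\hat u_k$. In both cases $\bar v_{k+1}\le v/2$, so
$$\mathbb P_k(\bar v_{k+1}\le v/2)\ge c\,\psi_k(\bar t). \tag{8}$$
This implies the first inequality in (6).

For the second, observe that $s_k\le\|u_k-y_k\|+\rho_k\mathbf 1\{\xi_k\rho_k^2\le v\}$. By (7), the last term has expectation
$$\sqrt v\int e^{-|t-\bar t|}\psi_k(t)\,dt\le12\sqrt v\,\psi_k(\bar t).$$
If $u_k\ne y_k$, then $t_k\le\bar t$ by (4), and
$$\|u_k-y_k\|=\sqrt v\,e^{-(\bar t-t_k)}\le\frac{\sqrt v}{1+(\bar t-t_k)^2}\le2\pi\sqrt v\,\psi_k(\bar t).$$
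Thus $\mathbb E_ks_k\le C\sqrt v\,\psi_k(\bar t)$. On the other hand, (8) gives $\mathbb E_k(\sqrt v-\sqrt{\bar v_{k+1}})\ge c\sqrt v\,\psi_k(\bar t)$. □

The following consequence is the usual qualitative property of random search [18]. We need it only to identify $f_\infty$.

**Theorem 3.2.** *In the randomized version, $f_\infty=f_{\min}$ with probability one.*

*Proof.* Fix $\delta>0$. While $\bar v_k\ge\delta$, every index is $\nu$-good for $\nu=1+\operatorname{diam}(\Omega)^2/\delta$. By (6), $\bar v_k$ is then halved with conditional probability bounded away from zero. Only finitely many halvings can occur above $\delta$, so almost surely $\bar v_k<\delta$ eventually. □

## 4 Local convergence

Throughout this section $x_*$ is a limit point, $f_*=f(x_*)=f_\infty$, and
$$K_*=I_0(x_*)\cup\{j>m\mid f_j(x_*)=0\}.$$
We state the assumptions as they become necessary. The first concerns only smoothness and the description of $\Omega$.

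**Assumption A1.** *For $j\in K_*$, the derivative $D^rf_j$ exists and is Lipschitz near $x_*$. Moreover, for all $x$ near $x_*$,*
$$\operatorname{dist}(x,\Omega)\le C\max\{0,f_{m+1}(x),\dots,f_{m+q}(x)\}. \tag{9}$$

For affine constraints, (9) always holds by Hoffman's bound [10]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. It also holds for convex constraints with a Slater point.

The next lemma says that the deflated step matches the value $f_*$ to high order, however degenerate $x_*$ may be.

**Lemma 4.1.** *Assume A1. There is an orthogonal projector $\Pi$ with the following property. For the data of a deflated step, put*
$$w=x-x_*,\qquad \eta=\|w\|+\max_{j\in K_*}\|B_j-D^rf_j(x_*)\|,\qquad b=\eta\|w\|,\qquad W=\|\Pi w\|+b .$$
*If $\tau$ and $\eta/\tau$ are small enough, then*
$$z-x_*=\Pi w+O(b),\qquad |f(z)-f_*|=O(bW^{r-1}), \tag{10}$$
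*with constants independent of $x$, $\tau$ and the $B_j$.*

*Proof.* For small $\tau$ and $\eta/\tau$ we have $K=K_*$, so $\Phi(x_*)=f_*a$.

*The vector $a$ is not in the range of $\Phi'(x_*)$.* Suppose that $\Phi'(x_*)d=-a$. By (9), $P_\Omega(x_*+sd)-x_*=sd+O(s^2)$. For small $s>0$ this vector has negative inner product with every $g_j(x_*)$, $j\in I_0(x_*)$. This contradicts Theorem 3.1.

*Identification of the ranks.* Let $A_*$ be a matrix of rank $\varrho$. Near $A_*$, the pseudoinverse of the truncation of $A$ to its $\varrho$ largest singular values is an analytic function of $A$. Indeed, it equals $h(A^TA)A^T$, where $h(\lambda)=0$ near $0$ and $h(\lambda)=1/\lambda$ near the positive eigenvalues of $A_*^TA_*$. By Weyl's inequality, it coincides with $A_\tau^\dagger$ if $\|A-A_*\|<\tau$ and $2\tau$ is smaller than every positive singular value of $A_*$.

Define $G_i,J_i,Q_i,N_i$ recursively as in Section 2, but truncating $J_i(y)$ at the rank of $J_i(x_*)$. Since $Q_0(x_*)a\ne0$, these maps are defined on a fixed neighborhood of $x_*$, and they do not depend on $\tau$. They satisfy:

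- $G_i(x_*)=0$ for all $i$;
- $G_{r-1}$ has a Lipschitz derivative;
- $J_i,Q_i,N_i$ are $C^1$ for $i\le r-2$.

All points used below are within $O(\|w\|)$ of $x_*$. By induction on $i$, at these points the fixed-rank maps coincide with the maps of the algorithm.

*The first move.* Let $\Pi$ project onto the null space of $J_{r-1}(x_*)$. Since $\tilde J=J_{r-1}(x_*)+O(\eta)$, we have $\tilde J_\tau^\dagger=J_{r-1}(x_*)^\dagger+O(\eta)$. Therefore
$$\tilde x-x_*=\Pi w+O(b).$$
Note that $b\le W\le1$ and $W^2=O(\|w\|^2)=O(b)$.

*The remaining moves.* For $s\in[0,1]$, define curves
$$\gamma_{r-1}(s)=x_*+s(\tilde x-x_*),\qquad \gamma_i(s)=N_i(\gamma_{i+1}(s))\quad(0\le i\le r-2).$$
They satisfy $\gamma_i(0)=x_*$ and $\gamma_i'=O(W)$. Put $\omega_i=bW^{r-1-i}$. We claim that, uniformly in $s$,
$$G_i(\gamma_i(s))=O(\omega_i)\qquad(1\le i\le r-1). \tag{11}$$

For $i=r-1$, Taylor's formula at $x_*$ gives the bound $O(b+W^2)=O(b)$. Suppose that (11) holds for $i+1$, where $i\ge1$. Along $\gamma=\gamma_{i+1}$, both $G_i$ and $Q_iJ_i$ are then $O(\omega_{i+1})$. Hence
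$$\frac{d}{ds}(Q_iG_i)=\Big(\frac{d}{ds}Q_i\Big)G_i+Q_iJ_i\gamma'=O(W\omega_{i+1})=O(\omega_i).$$
Integrating from $s=0$ gives $Q_iG_i=O(\omega_i)$. The move made by $N_i$ has length $O(\omega_{i+1})$, and $\omega_{i+1}^2\le\omega_i$. Thus
$$G_i(N_i(\gamma))=Q_iG_i(\gamma)+O(\omega_{i+1}^2)=O(\omega_i),$$
which proves (11).

Along $\gamma_1$ we now have $G_0=O(\omega_1)$ and $Q_0J_0=O(\omega_1)$. Put $E=\Phi-f_*a$ and $\chi(s)=(Q_0E)(\gamma_1(s))$. Then
$$E=G_0+(t-f_*)a,\qquad t-f_*=\frac{a^T\chi}{a^TQ_0a}.$$
Differentiating as above, we get $\chi'=O\big(W(\omega_1+\|\chi\|)\big)$. Since $\chi(0)=0$ and $W$ is small, $\chi=O(\omega_0)$. It follows that $t-f_*=O(\omega_0)$ and $Q_0G_0=\chi-(t-f_*)Q_0a=O(\omega_0)$. Consequently,
$$E(\gamma_0(1))=\big[(t-f_*)a+Q_0G_0\big](\gamma_1(1))+O(\omega_1^2)=O(\omega_0).$$

By (9), the final projection moves $\gamma_0(1)$ by $O(\omega_0)$, so $E(z)=O(\omega_0)$. Near $x_*$, the value of $f$ is one of the values $f_j$ with $j\in I_0(x_*)$. This proves the second estimate in (10). Every move after $\tilde x$ has length $O(b)$, which proves the first. □

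The rule for $\Delta_k$ allows us to bound the deflated steps in terms of the lengths $s_j$.

**Lemma 4.2.** *Let $k\le k'$ and $\Sigma=\sum_{j=k}^{k'}s_j$. Then*
$$\|x_{k'+1}-y_k\|\le\ell_k/3+3\Sigma\quad\text{if $k$ is tested}, \tag{12}$$
$$\|x_{k'+1}-x_k\|\le2(f(x_k)-f_*)^{1/(r+1)}+3\Sigma. \tag{13}$$
*If $\sum_{j:\,y_j\in U}s_j<\infty$ for some neighborhood $U$ of $x_*$, then $x_k\to x_*$.*

*Proof.* For tested $j$ we have $\Delta_{j+1}\le\Delta_j+s_j-\frac34\ell_j$. If $k$ is tested, summation shows that the lengths $\ell_j$ of the tested indices in $(k,k']$ add up to at most $\frac43(\ell_k/4+\Sigma)$. This gives (12).

For (13), apply (12) to the first accepted index $i\in[k,k']$ and use $\ell_i^{r+1}\le f(x_k)-f_*$. If there is no such index, the distance is at most $\Sigma$.

Finally, let $U$ contain the ball of radius $3\delta$ around $x_*$. Choose $k$ such that $\|x_k-x_*\|<\delta$, $\|y_j-x_j\|<\delta$ for all $j\ge k$, and
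$$2(f(x_k)-f_*)^{1/(r+1)}+3\sum_{j\ge k,\;y_j\in U}s_j<\delta .$$
By (13) and induction, $\|x_j-x_*\|<2\delta$ and $y_j\in U$ for all $j\ge k$. Since $\delta$ can be arbitrarily small, $x_k\to x_*$. □

Write $w_k=x_k-x_*$ and $e_k=\|w_k\|$. Let $\eta_k,b_k,W_k$ be the quantities of Lemma 4.1 at iteration $k$. Call an exponent $\theta\ge1/2$ *admissible* if $\theta\le1-1/r$ when (U1) is used, or $\theta<r/(r+1)$ when (U2) is used. The exponent $1/2$ is always admissible.

The next lemma turns slow convergence into fast convergence.

**Lemma 4.3.** *Assume A1 and $x_k\to x_*$. Suppose that, for an admissible $\theta$ and all large $k$,*
$$\sum_{j\ge k}s_j\le\Lambda_kv_k^{1-\theta},\qquad s_k\le\Lambda_k\sqrt{v_k}, \tag{14}$$
*where one of the following holds:*

*(i) $\Lambda_k\ge1$ is constant and $v_k=O(1/k)$;*

*(ii) $\Lambda_k=k^2$ and $v_k=O(k^{-N})$ for every $N$.*

*Then $\Lambda_k^2\eta_k\to0$ and $e_{k+1}=O(\Lambda_k^2\eta_ke_k)$.*

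*Proof.* By (13), $e_k\le2v_{k-1}^{1/(r+1)}+3\Lambda_kv_k^{1-\theta}$. Under (U2), $\eta_k=O(e_k)$. Under (U1), every slice was computed in the last $n$ iterations, so
$$\eta_k=O\Big(2^{-k}+\max_{k-n\le i\le k}e_i\Big).$$
Thus $\eta_k$ decays like a negative power of $k$ in case (i), and faster than every such power in case (ii). In both cases $\eta_k/\tau_k\to0$, and $\Lambda_k\eta_k^\delta\to0$ for every $\delta>0$. Lemma 4.1 applies for large $k$ and gives
$$\ell_k=\|(I-\Pi)w_k\|+O(b_k)\le2e_k. \tag{15}$$

If $x_k=x_*$ for some $k$, the sequence is constant afterwards, since every move decreases $f$. So assume that $e_k>0$ for all $k$.

*Infinitely many indices are tested.* Otherwise $\Delta_{k+1}=\Delta_k+s_k$ and $\Delta_k<\ell_k\to0$ for large $k$. This forces $\Delta_k=s_k=0$ for large $k$, and the sequence is eventually equal to $x_*$.

*Every large tested index is accepted.* If $k$ is large and tested, then Step 2 and (10) give, whether or not $k$ is accepted,
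$$v_k\le|f(z_k)-f_*|+\ell_k^{r+1}=O(\eta_ke_k^r).$$
By (14) and the admissibility of $\theta$, it follows that $\sum_{j\ge k}s_j=o(e_k)$. Letting $k'\to\infty$ in (12), we obtain
$$\|y_k-x_*\|\le\ell_k/3+o(e_k)<e_k .$$
Hence $y_k\ne x_k$, so $k$ is accepted. Moreover $e_k\le\frac43\ell_k+o(e_k)$. Using (10) again,
$$e_k\le2\ell_k,\qquad w_{k+1}=\Pi w_k+O(b_k+s_k). \tag{16}$$

*The next index is also tested.* By (16), $e_{k+1}\le2e_k$. By (15) and (16),
$$\ell_{k+1}=O(b_k+s_k+\eta_{k+1}e_{k+1})=o(e_k). \tag{17}$$
So $\ell_{k+1}\le e_k/8\le\ell_k/4\le\Delta_{k+1}$. By induction, all large indices are accepted.

*The rate.* We now know that $e_{k+1}\le2\ell_{k+1}$. Inserting (17) and absorbing the term $\eta_{k+1}e_{k+1}$, we get $e_{k+1}=O(b_k+s_k)$. Then (16) gives $W_k=O(b_k+s_k)$. Since $y_k=z_k$, (10) and (14) give $s_k=O(\Lambda_k\sqrt{b_kW_k})$. As $b_k\le W_k$, we deduce that $W_k=O(\Lambda_k\sqrt{b_kW_k})$, that is, $W_k=O(\Lambda_k^2b_k)$. Therefore $s_k$ and $e_{k+1}$ are $O(\Lambda_k^2b_k)$. □

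It remains to verify (14). We give two alternative assumptions. Below, $\iota_\Omega$ is the indicator function of $\Omega$ and $\partial$ is the limiting subdifferential.

**Assumption A2.** (Łojasiewicz inequality) *There is an admissible $\theta$ such that*
$$(M_S(x)-f_*)^\theta\le C\operatorname{dist}\big(0,\partial(M_S+\iota_\Omega)(x)\big)$$
*for all $S\in\mathcal S(x_*)$ and all $x\in\Omega$ near $x_*$ with $M_S(x)>f_*$.*

**Assumption A3.** (Quadratic growth) *Let $X_*=\{x\in\Omega\mid f(x)=f_*\}$. There is $\mu>0$ such that $f(x)-f_*\ge\mu\operatorname{dist}(x,X_*)^2$ for all $x\in\Omega$ near $x_*$.*

The following lemma adapts known facts on first-order methods to our setting; compare [8] for the first case and [4] for the second.

**Lemma 4.4.** *Assume A1. Suppose that A2 holds, or that A3 holds and $x_*$ is isolated in $X_*$; in the latter case put $\theta=1/2$. Then there is a neighborhood $U$ of $x_*$ such that*
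$$f(x)-f(\mathcal C(x,S))\ge c\,(f(x)-f_*)^{2\theta} \tag{18}$$
*for all $x\in\Omega\cap U$ with $f(x)\ge f_*$ and all $S\in\mathcal S(x)$.*

*Proof.* Let $v=f(x)-f_*$ and let $D$ be the left-hand side of (18). Near $x_*$ we have $\mathcal S(x)\subset\mathcal S(x_*)$.

*First case.* Let $\hat x$ minimize $M_S+2L\|\cdot-x\|^2$ over $\Omega$, with minimum value $\hat m$, and put $\delta=\|\hat x-x\|$. This function is strongly convex on $\Omega$ with modulus $3L$. Together with (3), this gives
$$D\ge M_S(x)-\hat m\ge\delta^2 .$$
If $\delta$ exceeds a fixed small constant, (18) is immediate. Otherwise A2 applies at $\hat x$, where $4L(x-\hat x)$ is a subgradient of $M_S+\iota_\Omega$. Therefore
$$v=(M_S(x)-\hat m)+2L\delta^2+(M_S(\hat x)-f_*)\le(1+2L)D+CD^{1/(2\theta)}.$$
Since $D$ is bounded and $2\theta\ge1$, (18) follows.

*Second case.* Here $w=x-x_*$ satisfies $\|w\|^2\le v/\mu$. Let $K'$ consist of $S\cap K_*$ and the constraints active at $x_*$. For $j\in K'$ put $\phi_j=f_j-f_j(x_*)$. Then $\phi_j(x)\le v$, so $g_j(x_*)^Tw\le Cv$. By Hoffman's bound there is $w'=O(v)$ such that $g_j(x_*)^T(w-w')\le0$ for all $j\in K'$.

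Put $d=-(w+w')$, so that $d=O(\sqrt v)$. For $j\in K'$,
$$-g_j(x)^Td\ge2g_j(x_*)^Tw+w^T\nabla^2f_j(x_*)w-Cv^{3/2}\ge2\phi_j(x)-Cv^{3/2}.$$
Thus, for $0<t\le1/2$,
$$\phi_j(x+td)\le(1-2t)\phi_j(x)+C(tv^{3/2}+t^2v).$$
By (9), the point $x'=P_\Omega(x+td)$ is within $C(tv^{3/2}+t^2v)$ of $x+td$. Also $\|x'-x\|\le t\|d\|$. The functions with indices in $S\setminus K_*$ stay below $f_*$ near $x_*$. Using $x'$ as the comparison point in (3), we obtain
$$f(\mathcal C(x,S))-f_*\le(1-2t+Ct\sqrt v+Ct^2)\,v .$$
Fix $t$ small and then shrink $U$. The right-hand side becomes at most $(1-t)v$. □

At a nonisolated solution, A3 need not give (18) with an admissible exponent. Step 4 supplies the missing estimates.

**Lemma 4.5.** *In the randomized version, the following statements hold with probability one for every integer $\nu\ge1$.*

*(a) For all large $k$, $\ \sum_{j\ge k,\ j\ \nu\text{-good}}s_j\le k^2\sqrt{v_k}$.*

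*(b) If all large indices are $\nu$-good, then $v_k=O(k^{-N})$ for every $N$.*

*Proof.* It suffices to treat a fixed $\nu$. By Theorem 3.2, almost surely $v_k=\bar v_k\to0$.

(a) If $\bar v_j=0$, then $s_j=0$. The second inequality in (6) therefore telescopes, and the sum in (a) has conditional expectation at most $C\sqrt{\bar v_k}$. By Markov's inequality, the bound in (a) fails with probability at most $C/k^2$. The Borel–Cantelli lemma concludes.

(b) For $i\ge1$, let $n_i$ be the number of $\nu$-good indices with $\bar v_k\in(2^{-i-1},2^{-i}]$. By (6), at each of these indices the sequence leaves this interval forever with conditional probability at least $c/i^2$. Hence
$$\mathbb P(n_i>i^3)\le(1-c/i^2)^{i^3}\le e^{-ci}.$$
Almost surely, $n_i\le i^3$ for all large $i$. If all large indices are good, there is then $k_0$ such that $\bar v_k\le2^{-i-1}$ whenever $k>k_0+i^4$. This proves (b). □

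We can now prove the main result.

**Theorem 4.1.** *Assume A0.*

*(a) Let $x_*$ be a limit point of the deterministic version at which A1 holds. Suppose that A2 holds, or that A3 holds and $x_*$ is isolated in $X_*$. Then $x_k\to x_*$ and*
$$e_{k+1}=O(\eta_ke_k),\qquad\eta_k\to0 .$$
*Convergence is Q-superlinear under (U1) and Q-quadratic under (U2).*

*(b) For the randomized version, the following holds with probability one. If A1 and A3 hold at some limit point $x_*$, isolated or not, then $x_k\to x_*$ and*
$$e_{k+1}=O(k^4\eta_ke_k),\qquad k^4\eta_k\to0 .$$
*Convergence is Q-superlinear under (U1). Under (U2), $e_{k+1}=O(e_k^\alpha)$ for every $\alpha<2$.*

*Proof.* (a) We begin with the standard Łojasiewicz argument [6]. Let $y_j\in U$, with $U$ as in Lemma 4.4, and put $D_j=f(y_j)-f(u_j)$. By (4), $s_j^2\le D_j\le v_j-v_{j+1}$. If $v_j>0$, then (18) and concavity give
$$s_j\le CD_jv_j^{-\theta}\le C(v_j^{1-\theta}-v_{j+1}^{1-\theta}).$$
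If $v_j=0$, then $s_j=0$. By Lemma 4.2, $x_k\to x_*$. Summing, we obtain (14) with constant $\Lambda_k$. For large $k$, (18) also gives $v_{k+1}\le v_k-cv_k^2$, so $v_k=O(1/k)$. Lemma 4.3 applies. Under (U2), $\eta_k=O(e_k)$.

(b) Work on the event where Theorem 3.2 and Lemma 4.5 hold; it does not depend on $x_*$. On this event $X_*=X$. By A3, there are a neighborhood $U$ of $x_*$ and an integer $\nu$ such that every $j$ with $y_j\in U$ is $\nu$-good. Lemmas 4.5(a) and 4.2 give $x_k\to x_*$, so all large indices are good.

Lemma 4.5 now provides the hypotheses of Lemma 4.3, case (ii), with $\theta=1/2$. Under (U2), $\eta_k=O(e_k)$, and $k^4e_k^{2-\alpha}\to0$ because $e_k$ decays faster than every power of $1/k$. □

**Remark.** The assumptions on the problem in [3, Theorem 4.2] imply A1 with $r=2$. By the classical second-order sufficiency theorem, they also imply A3 at an isolated solution. Thus the problems covered there are covered by Theorem 4.1(a).

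## 5 Application

For analytic data, no growth assumption has to be checked.

**Theorem 5.1.** *Let $f_1,\dots,f_{m+q}$ be $C^\infty$ on $\mathbb R^n$ and analytic near the nonempty compact convex set $\Omega$. Suppose that (9) holds near every point of $\Omega$, as it does for affine constraints. Then there is $r_0$, depending only on the problem, with the following property. For every $r\ge r_0$ and every initial point, the deterministic version converges to a point satisfying (5). Convergence is Q-superlinear under (U1) and Q-quadratic under (U2).*

*Proof.* We use [7, Theorem 3.1]. Let $h$ be subanalytic and continuous on its closed domain, and let $0\in\partial h(\bar x)$. Then there is $\theta<1$ such that $|h-h(\bar x)|^\theta\le C\operatorname{dist}(0,\partial h)$ at the points near $\bar x$ where $h\ne h(\bar x)$.

This applies to each $h=M_S+\iota_\Omega$. The critical set of $h$ is compact, so finitely many of these neighborhoods cover it. Every critical point in the neighborhood of $\bar x$ has value $h(\bar x)$, by the inequality itself. Near a noncritical point, the subgradients are bounded away from zero.

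Hence one exponent $\theta\in[1/2,1)$ works for all $S$ and all points of $\Omega$. It is admissible for every $r\ge1/(1-\theta)$. A limit point exists by compactness, and Theorems 3.1 and 4.1(a) apply. □

Theorem 5.1 covers the banking model of [3], whose scenario functions are analytic near a polytope and can be extended smoothly. For affine losses and constraints, $r=2$ suffices. In that case $M_S+\iota_\Omega$ is polyhedral, so its subgradients are bounded away from zero outside its set of minimizers, and A2 holds.

Three examples, with $\Omega=[-1,1]^n$, show the scope of Theorem 4.1.

1. Let $f(x)=\max\{(x-1)^2,(x+1)^2\}$. Every feasible $x$ with $|x|\le\varepsilon/4$ is $\varepsilon$-stationary, and the algorithm of [3] stops there. A change of algorithm is therefore necessary in the presence of ties. Theorem 4.1(a) applies with $r=2$.

2. Let $f$ be the maximum of the four functions $\pm(x_1^2-x_2^2)$ and $\pm2x_1x_2$. Then $f(x)\ge\|x\|^2/\sqrt2$, and Theorem 4.1(a) applies at the origin with $r=2$. Every combination of the Hessians has zero trace, so no single multiplier satisfies the second-order sufficient condition.

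3. Let $f(x)=\min\{x_1^2+x_2^4,\;(x_1-2x_2^2)^2\}$. The solutions form a parabola. Since $(x_1-2x_2^2)^2\le5(x_1^2+x_2^4)$, A3 holds at every solution, and Theorem 4.1(b) applies with $r=2$. For $t\neq0$, however, $f(0,t)=t^4$ and $\|\nabla f(0,t)\|=4|t|^3$. The Łojasiewicz exponent at the origin is thus at least $3/4$, outside the range $\theta<2/3$ of the second-order results in [13, 16].

## 6 Conclusions

Isolation is not essential for superlinear convergence in Order-Value Optimization, provided the algorithm is changed. With locally Lipschitz Hessians and an error bound for the constraints, quadratic growth suffices almost surely, using only gradients and convex subproblems. Under the same error bound, a deterministic method of sufficiently high order converges superlinearly on every analytic problem.

The results are asymptotic and assume exact arithmetic, and we report no numerical experiments. We do not bound the iteration at which the fast phase begins. The constants in Lemma 3.2 are exponential in the size of the problem, so Theorem 3.2 is not a practical guarantee of global optimization. Limits of the deterministic version need not be minimizers.

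Two questions remain open. The first is whether Step 4 can be made deterministic while preserving Theorem 4.1(b). The second is whether the order $r$ in Theorem 5.1 can be chosen adaptively with bounded work per iteration.
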